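\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ra}{\boldsymbol{a}}
\newcommand{\rb}{\boldsymbol{b}}
\newcommand{\rc}{\boldsymbol{c}}
\newcommand{\re}{\boldsymbol{e}}
\newcommand{\rs}{\boldsymbol{s}}
\newcommand{\rt}{\boldsymbol{t}}
\newcommand{\ru}{\boldsymbol{u}}
\newcommand{\rv}{\boldsymbol{v}}
\newcommand{\rw}{\boldsymbol{w}}
\newcommand{\rx}{\boldsymbol{x}}
\newcommand{\ry}{\boldsymbol{y}}
\newcommand{\rz}{\boldsymbol{z}}
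\newcommand{\rn}{\boldsymbol{\vartheta}}
\newcommand{\hx}{\hat{\boldsymbol{x}}}
\newcommand{\hz}{\hat{\boldsymbol{z}}}

\begin{document}

\title{Persuasion-based Robust Design of Linear-plus-Noise Sensors: A Short Proof by Gaussian Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sayin and Ba\c{s}ar showed that a sensor can compute, by semi-definite programming, its best linear-plus-noise signaling rule against a controller whose objective is unknown. Their setting is a finite-horizon linear quadratic Gaussian system with finitely many possible objectives. We give a short, self-contained proof of this theorem with no added assumption; in particular, all covariance matrices may be singular. The main step is to realize a prescribed covariance of the posterior estimate. We write the part of the state that the receiver does not yet know as a sum of two independent Gaussian vectors, one to be disclosed and one to be withheld, and we regress the first on the sum. The regression coefficient is the sensor gain and the residual is the sensor noise. No eigen-decomposition or Kalman filter formula is needed. One telescoping identity gives both the receiver's best response and the sensor's cost. The same proof covers noisy or partial measurements, with matrix variables that keep the dimension of the state.
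\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} attacker who takes over the feedback loop of a control system still has to learn the state from the sensors. The designer of the sensors can therefore influence the attack by deciding what they disclose. However, the same signals must serve the legitimate controller, and the designer may know neither who is listening nor what the listener wants.

Let us first review the work on this question. It belongs to Bayesian persuasion \cite{KG}, where a sender commits to a signaling rule before a receiver acts. In \cite{Tamura}, Tamura treated a static Gaussian state and quadratic costs by optimizing over the covariance of the posterior estimate; see also \cite{ML}. In \cite{SAB}, Sayin, Akyol, and Ba\c{s}ar found linear matrix inequalities that these covariances must satisfy for a Gauss-Markov state. In \cite{SB}, Sayin and Ba\c{s}ar proved that every solution of the inequalities is attained by a linear-plus-noise rule; see also \cite[Theorem 2]{SB2}. From this they derived their main theorem, \cite[Theorem 1]{SB}: in a finite-horizon linear quadratic Gaussian (LQG) system with finitely many receiver types, the best such rule in the worst case can be computed by semi-definite programming (SDP).

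Closely related realization results occur in sequential rate-distortion theory. In \cite{TKPM}, the authors recovered a sensor from the difference of two inverse error covariances. The test channel in \cite[Theorem 2]{SOC} inverts only the prediction error covariance. In \cite{Tanaka,SS}, partial measurements were handled by first estimating the state at the encoder.

Here we prove the theorem of \cite{SB} from the definition of the game. Instead of proposing a sensor and calculating its posterior, we start from the desired posterior and read off the sensor. The ingredients are classical. Writing a Gaussian source as a reproduction plus an independent error is the backward test channel of rate-distortion theory \cite[Section 10.3.2]{CT}. When the prediction error covariance is invertible, the resulting gain and noise covariance are those of \cite[Theorem 2]{SOC}. Completion of squares is standard \cite{KV}, and we use the control-free state as in \cite{SAB,SB}. What this paper contributes is a shorter route to the full theorem:
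\begin{itemize}
\item Attainability follows from a single Gaussian regression, which makes no distinction between singular and nonsingular covariances.
\item One identity yields the best response and the sensor's cost, without block matrices that span the horizon.
\item Noisy or partial measurements need only a substitution. The SDP variable at stage $k$ remains $m\times m$, where $m$ is the state dimension, whereas in \cite{SB} it is $nk\times nk$ for $n$-dimensional measurements.
\end{itemize}

Section \ref{sec:prob} recalls the game. Section \ref{sec:robust} solves it under perfect measurements, and Section \ref{sec:noisy} removes that restriction. Section \ref{sec:example} works out an example and Section \ref{sec:conclusion} concludes. Appendix \ref{app:comparison} compares the argument with earlier ones, and the other appendices contain the proofs. None of the proofs invokes a result from the works cited above.

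{\em Notation:} Random vectors are in bold, and $\rx_{1:k}$ stacks $\rx_1,\ldots,\rx_k$. We write $A'$ for the transpose, $A^\dagger$ for the Moore-Penrose inverse, and $O$ for a zero matrix. For symmetric matrices, $\succeq$ is the positive semi-definite order and $\|x\|_N^2:=x'Nx$. Equalities between random vectors hold almost surely. Sums over $k$ run from $1$ to the horizon $\kappa$.

\section{Problem Formulation}\label{sec:prob}

The model is that of \cite{SB}. For $k=1,\ldots,\kappa$, the state $\rx_k\in\R^m$ and the measurement $\ry_k\in\R^n$ obey
\begin{equation}
\rx_{k+1}=A\rx_k+B\ru_k+\rw_k,\qquad \ry_k=C\rx_k+\rv_k.
\end{equation}
The sensor chooses a {\em linear-plus-noise rule} $\eta=\{L_k,\Theta_k\}$, with $L_k\in\R^{nk\times m}$ and $\Theta_k\succeq O$, and sends
\begin{equation}\label{eq:signal}
\rs_k=L_k'\ry_{1:k}+\rn_k .
\end{equation}
The vectors $\rx_1$, $\rw_k$, $\rv_k$, $\rn_k$, over all $k$, are mutually independent zero-mean Gaussians with covariances $\Sigma_1$, $\Sigma_w$, $\Sigma_v$, $\Theta_k$. No rank condition is imposed on any of these matrices. The receiver knows the model and $\eta$. It chooses a policy $\gamma=\{\gamma_k\}$ of Borel functions and applies $\ru_k=\gamma_k(\rs_{1:k})\in\R^r$. All costs have the form
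\begin{equation}
J(\bar Q,\bar R):=\sum_k\left(\E\|\rx_{k+1}\|_{\bar Q}^2+\E\|\ru_k\|_{\bar R}^2\right).
\end{equation}

\subsection{Defense Model}

The legitimate controller is the receiver of type $\omega_o$. It minimizes $J(Q,R)$, where $Q\succeq O$ and $R\succ O$. When it is in charge, the sensor bears the same cost. We set $Q^{\omega_o}:=Q$ and $R^{\omega_o}:=R_S^{\omega_o}:=R$.

\subsection{Attack Model}

An attacker has a type $\omega$ from a finite set $\Omega$ and minimizes $J(Q^\omega,R^\omega)$, where $Q^\omega\succeq O$ and $R^\omega\succ O$. The sensor is not charged for an attacker's control effort, so we set $R_S^\omega:=O$ for $\omega\in\Omega$.

\subsection{Game Model}

Let $\Omega^o:=\Omega\cup\{\omega_o\}$. The sensor's cost against type $\omega\in\Omega^o$ is $J_S^\omega:=J(Q,R_S^\omega)$, evaluated under that type's policy. Its cost under the worst distribution $p$ on $\Omega^o$ is
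\begin{equation}
U_S:=\max_p\sum_{\omega\in\Omega^o}p_\omega J_S^\omega=\max_{\omega\in\Omega^o}J_S^\omega .
\end{equation}

\begin{definition}[Stackelberg Equilibrium]
An equilibrium consists of a best response of each type to each rule \eqref{eq:signal}, together with a rule that minimizes $U_S$ given these responses. The minimum is the {\em value} of the game.
\end{definition}

\section{Robust Sensor Design Framework}\label{sec:robust}

We first express the sensor's cost through the covariances of the posterior estimate, and then determine which covariances can occur. Two elementary facts are used throughout.

{\em (F1) Regression.} If $\ra$ and $\rc$ are zero-mean and jointly Gaussian and $G=\cov\{\rc\}^\dagger\E\{\rc\ra'\}$, then $\ra-G'\rc$ is independent of $\rc$, and so $\E\{\ra|\rc\}=G'\rc$. Indeed, $\rc$ lies in the range of $\cov\{\rc\}$, whence $\cov\{\rc\}G=\E\{\rc\ra'\}$. This says that $\ra-G'\rc$ and $\rc$ are uncorrelated.

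{\em (F2) Shift.} For a Borel function $\phi$, the pairs $(\rt,\rs)$ and $(\rt,\rs+\phi(\rt))$ generate the same $\sigma$-field.

Fix a rule $\eta$. Let $\rx_k^o$, $\ry_k^o$, $\rs_k^o$ be the {\em control-free} state, measurement, and signal, produced by the same initial state and noises with all inputs set to zero. Put $\Sigma_k^o:=\cov\{\rx_k^o\}$. The differences $\rx_k-\rx_k^o$ and $\rs_k-\rs_k^o$ are linear in $\ru_{1:k-1}$, so they are functions of $\rs_{1:k-1}$. By (F2) and induction,
\begin{equation}
\F_k:=\sigma(\rs_{1:k})=\sigma(\rs_{1:k}^o)
\end{equation}
under every policy. Hence $\hx_k^o:=\E\{\rx_k^o|\F_k\}$ and its covariance $H_k$ depend on $\eta$ alone. Let $\F_0$ be trivial and $H_0:=O$. Since $\rw_k$ is independent of $\F_k$ for each $k$, we have
\begin{equation}\label{eq:two}
\begin{aligned}
\cov\{\E\{\rx_k^o|\F_k\}\}&=H_k,\\
\cov\{\E\{\rx_k^o|\F_{k-1}\}\}&=AH_{k-1}A'.
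\end{aligned}
\end{equation}
The receiver's estimate of the actual state is
\begin{equation}\label{eq:hx}
\hx_k:=\hx_k^o+(\rx_k-\rx_k^o)=\hx_k^o+\sum_{j<k}A^{k-1-j}B\ru_j .
\end{equation}

For each type $\omega$, start from $P_{\kappa+1}=M_{\kappa+1}=O$ and define backward in time, suppressing $\omega$ on the left,
\begin{align*}
\Delta_k&:=R^\omega+B'(Q^\omega+P_{k+1})B,\\
K_k&:=\Delta_k^{-1}B'(Q^\omega+P_{k+1})A,\qquad F_k:=A-BK_k,\\
P_k&:=F_k'(Q^\omega+P_{k+1})F_k+K_k'R^\omega K_k,\\
M_k&:=F_k'(Q+M_{k+1})F_k+K_k'R_S^\omega K_k .
\end{align*}
Inductively $P_k\succeq O$ and $\Delta_k\succ O$. The matrices $P_k$ and $M_k$ are the costs-to-go of the same feedback for the receiver and the sensor, respectively. Finally, set
\begin{gather}
\Xi_k^\omega:=M_k-A'(Q+M_{k+1})A,\quad \xi:=\sum_k\trace\{Q\Sigma_{k+1}^o\},\nonumber\\
f^\omega(S_{1:\kappa}):=\xi+\sum_k\trace\{S_k\Xi_k^\omega\}.\label{eq:f}
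\end{gather}

\begin{lemma}[Best Response and Cost]\label{lem:cost}
For any $C$, $\Sigma_v$, and any rule \eqref{eq:signal}, type $\omega$ has a best response. All of its best responses produce the same inputs $\ru_k=-K_k\hx_k$, and under them $J_S^\omega=f^\omega(H_{1:\kappa})$.
\end{lemma}

The next lemma is the main step. Think of $\rt$ as what the receiver already knows and of $\rz$ as what the sensor observes.

\begin{lemma}[Gaussian Splitting]\label{lem:split}
Let $\rt$ and $\rz$ be zero-mean and jointly Gaussian, where $\rt$ may be empty. Put $S_-:=\cov\{\E\{\rz|\rt\}\}$ and $S_+:=\cov\{\rz\}$. Given $S$ with $S_+\succeq S\succeq S_-$, let
\begin{equation}\label{eq:GT}
G:=(S_+-S_-)^\dagger(S-S_-),\quad \Theta:=(I-G')(S-S_-).
\end{equation}
Then $\Theta$ is a covariance matrix, and if $\rn\sim\Gauss(0,\Theta)$ is independent of $(\rt,\rz)$, then
\[
\cov\{\E\{\rz\,|\,\rt,\,G'\rz+\rn\}\}=S .
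\]
\end{lemma}

For the rest of this section, measurements are perfect, i.e., $\ry_k=\rx_k$. Let $\Psi$ be the set of sequences $S=S_{1:\kappa}$ of symmetric $m\times m$ matrices such that, with $S_0:=O$,
\begin{equation}\label{eq:psi}
\Sigma_k^o\succeq S_k\succeq AS_{k-1}A',\qquad k=1,\ldots,\kappa .
\end{equation}
One application of Lemma \ref{lem:split} per stage gives the following characterization, which is \cite[Proposition 1]{SB}.

\begin{proposition}[Attainable Covariances]\label{prop:attain}
Under perfect measurements, every rule \eqref{eq:signal} has $H_{1:\kappa}\in\Psi$. Conversely, for each $S\in\Psi$, the rule
\begin{equation}\label{eq:rule}
\rs_k=G_k'\rx_k+\rn_k,\qquad \rn_k\sim\Gauss(0,\Theta_k),
\end{equation}
has $H_{1:\kappa}=S$, where
\begin{equation}\label{eq:gain}
\begin{aligned}
G_k&:=(\Sigma_k^o-AS_{k-1}A')^\dagger(S_k-AS_{k-1}A'),\\
\Theta_k&:=(I-G_k')(S_k-AS_{k-1}A').
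\end{aligned}
\end{equation}
\end{proposition}

Note that \eqref{eq:rule} is memoryless. We can now state \cite[Theorem 1]{SB}, together with the equivalence and existence results \cite[Corollary 1 and Proposition 2]{SB}.

\begin{theorem}[Equilibrium by SDP]\label{thm:main}
Under perfect measurements, the game of Section \ref{sec:prob} has an equilibrium, and its value is
\[
\mu=\min_{S\in\Psi}\max_{\omega\in\Omega^o}f^\omega(S)=\min_{\omega\in\Omega^o}\mu_\omega,
\]
where
\begin{equation}\label{eq:mu}
\begin{aligned}
\mu_\omega:=\min_{S\in\Psi}\;&f^\omega(S)\\
\mathrm{s.t.}\;&f^\omega(S)\geq f^{\omega'}(S)\quad\forall\,\omega'\in\Omega^o,
\end{aligned}
\end{equation}
and $\mu_\omega:=+\infty$ if this SDP is infeasible. If $\mu_{\omega^*}=\mu$ and $S^*$ solves \eqref{eq:mu} for $\omega^*$, then the rule \eqref{eq:rule} built from $S^*$ and the responses in Lemma \ref{lem:cost} form an equilibrium.
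\end{theorem}

\begin{remark}[Agreement with the Original Statement]\label{rem:same}
In \cite{SB}, the affine function that gives $J_S^\omega$ is written with block matrices.\footnote{Two misprints in the constants of the arXiv version should be corrected when comparing. In the notation used there, $\trace\{Q^\omega\Sigma_1\}$ in $\delta_0^\omega$ should read $\trace\{(\tilde Q_1^\omega-Q^\omega)\Sigma_1\}$, and $\Xi^{\omega_o}$ in $\xi^{\omega_o}$ should read $V^{\omega_o}$.} Every point of $\Psi$ is attained, so this function is unique on $\Psi$ and the programs \eqref{eq:mu} are those of \cite{SB}. The last assertion of Theorem \ref{thm:main} also holds for the rule \cite[(21)]{SB}, which is \eqref{eq:rule} in other coordinates, up to entries that carry no information. We check this at the end of Appendix \ref{app:comparison}.\hfill$\square$
\end{remark}

\section{Noisy or Partial Measurements}\label{sec:noisy}

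Now let $C$ and $\Sigma_v\succeq O$ be arbitrary. As in \cite{Tanaka,SS}, we work with the sensor's own estimate. By (F1), it is
\[
\rz_k:=\E\{\rx_k^o|\ry_{1:k}^o\}=D_k\ry_{1:k}^o,
\]
where $D_k:=\E\{\rx_k^o(\ry_{1:k}^o)'\}\cov\{\ry_{1:k}^o\}^\dagger$. Put $\Sigma_k^z:=\cov\{\rz_k\}$.

\begin{corollary}[Imperfect Measurements]\label{cor:noisy}
Proposition \ref{prop:attain} and Theorem \ref{thm:main} hold for arbitrary $C$ and $\Sigma_v$ once $\Sigma_k^o$ is replaced by $\Sigma_k^z$ in \eqref{eq:psi} and \eqref{eq:gain}, and $\rx_k$ is replaced by $D_k\ry_{1:k}$ in \eqref{eq:rule}. The functions $f^\omega$ are unchanged.
\end{corollary}

The resulting rule has the form \eqref{eq:signal} with $L_k=D_k'G_k$, so the sensor does not need to know the inputs. We write $\Psi^z$ for the modified constraint set.

The programs in \cite[Corollaries 3 and 4]{SB} use larger variables. Let $\Sigma_k^y:=\cov\{\ry_{1:k}^o\}$, and let $A_k$ satisfy $\E\{\ry_{1:k}^o|\ry_{1:k-1}^o\}=A_k\ry_{1:k-1}^o$. Those programs range over the set $\bar\Psi$ of sequences $Y=Y_{1:\kappa}$ with
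\[
\Sigma_1^y\succeq Y_1\succeq O,\qquad \Sigma_k^y\succeq Y_k\succeq A_kY_{k-1}A_k'\quad(k>1),
\]
and their cost functions are $f^\omega(\pi(Y))$, where $\pi(Y)_k:=D_kY_kD_k'$. They too are recovered.

\begin{corollary}[The Larger Programs]\label{cor:lift}
We have $\pi(\bar\Psi)=\Psi^z$. Hence the programs over $\bar\Psi$ have the same values as those over $\Psi^z$, and $\pi$ maps solutions to solutions.
\end{corollary}

\section{Illustrative Example}\label{sec:example}

Take perfect measurements, $\kappa=1$, $m=r=2$, $A=B=\Sigma_1=Q=I$, $\Sigma_w=O$, and $R=3I$. There is one attacker, with
\[
Q^{\omega_a}=\begin{bmatrix}1&-2\\-2&4\end{bmatrix},\qquad
R^{\omega_a}=\begin{bmatrix}4&-9\\-9&21\end{bmatrix}.
\]
The closed-loop matrix $F_1$ equals $\frac34I$ for the legitimate controller and $\frac14\left[\begin{smallmatrix}1&6\\-1&6\end{smallmatrix}\right]$ for the attacker. If $\alpha,\beta\in[0,1]$ are the diagonal entries of $S_1$, then \eqref{eq:f} reads
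\[
f^{\omega_o}=2-\tfrac14\alpha-\tfrac14\beta,\qquad
f^{\omega_a}=2-\tfrac78\alpha+\tfrac72\beta .
\]
The larger of the two is minimized only at $\alpha=1$, $\beta=1/6$, and $I\succeq S_1$ then forces $S_1^*=\diag\{1,1/6\}$. The value is $41/24$, against $2$ for silence and $37/8$ for full disclosure.

From \eqref{eq:gain}, $G_1=\diag\{1,1/6\}$ and $\Theta_1=\diag\{0,5/36\}$. After rescaling, the sensor reports the first coordinate exactly and the second in noise of variance $5$. The noise cannot be avoided, since for a noiseless linear rule $H_1$ would be an orthogonal projection. Note also that the optimal error covariance $I-S_1^*$ is singular even though $\Sigma_1$ is not.

\section{Concluding Remarks}\label{sec:conclusion}

The inequalities \eqref{eq:psi} say that at each stage the receiver knows at least what it could predict, and at most what the sensor knows. They are sufficient because the two gaps in \eqref{eq:psi} can be taken as the covariances of two independent Gaussian vectors, and a linear-plus-noise signal can disclose exactly one of them. As in \cite{SB}, optimality here is within the class \eqref{eq:signal}. Under a nonlinear rule the inputs may change what later signals reveal, and we make no claim about that case.

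\appendices

\section{Relation to Earlier Proofs}\label{app:comparison}

The attainability proof in \cite[Appendix C]{SB} diagonalizes $S_+-S_-$ and removes its kernel with a lemma on block matrices from another paper. It then whitens, diagonalizes again, solves scalar equations, and substitutes the result into the covariance update. Necessity is quoted from \cite{SAB}. The cost is obtained in \cite[Appendix B]{SB} by inverting a block triangular matrix over the whole horizon and collecting covariances across stages. Imperfect measurements call for an augmented process, a further quoted lemma, and a reduction of the signal dimension. None of these steps occurs in Appendices \ref{app:cost}--\ref{app:main} or in the proof of Corollary \ref{cor:noisy}.

The construction in \cite[(20)]{TKPM} is short: in the notation of Lemma \ref{lem:split}, it factors $(S_+-S)^{-1}-(S_+-S_-)^{-1}$. It requires $S_+\succ S$, however, which excludes the optimum in Section \ref{sec:example}.

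The closest construction is \cite[Theorem 2]{SOC}. It is \eqref{eq:GT} for invertible $S_+-S_-$, with an additional term that feeds back the previous output. To obtain Lemma \ref{lem:split} by verifying that formula directly, one would justify the pseudo-inverse by a range inclusion, prove that $\Theta\succeq O$, and compute the posterior from the second moments of the signal. In Appendix \ref{app:split}, $G$ is a regression coefficient, $\Theta$ is the covariance of its residual, and the posterior can be read off. These three verifications are thus not needed.

Finally, we check the claim on \cite[(21)]{SB} in Remark \ref{rem:same}; nothing else depends on it. At stage $k$, let $S_+=\Sigma_k^o$, $S=S_k$, and $S_-=AS_{k-1}A'$. The range of $S-S_-$ lies in that of $S_+-S_-$, so the two diagonalizations in \cite[Appendix C]{SB} amount to writing
\[
S_+-S_-=VV',\qquad S-S_-=V\Lambda V',
\]
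with $V$ of full column rank and $\Lambda=\diag\{\lambda_i\}$. Then \eqref{eq:GT} becomes $G'=V\Lambda V^\dagger$ and $\Theta=V(\Lambda-\Lambda^2)V'$. The signal \eqref{eq:rule} is therefore $V$ times a vector whose $i$th entry is $\lambda_i(V^\dagger\rx_k)_i$ plus independent noise of variance $\lambda_i-\lambda_i^2$. The $i$th entry in \cite[(21)]{SB} is $\lambda_i^o(V^\dagger\rx_k)_i$ plus independent noise of variance $\theta_i^2$, where $(\lambda_i^o)^2/((\lambda_i^o)^2+\theta_i^2)=\lambda_i$, and any remaining entries are zero. If $\lambda_i>0$, the two entries differ by the nonzero factor $\lambda_i^o/\lambda_i$. If $\lambda_i=0$, one is zero and the other is pure noise. Both rules thus give the same $H_{1:\kappa}$.

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}

Since $R^\omega\succ O$, inputs that are not square integrable have infinite cost, and we may disregard them. With $\re_k:=\rx_k^o-\hx_k^o$,
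\begin{align*}
\rx_k&=\hx_k+\re_k, & \rx_{k+1}&=(A\hx_k+B\ru_k)+(A\re_k+\rw_k),\\
\rx_k^o&=\hx_k^o+\re_k, & \rx_{k+1}^o&=A\hx_k^o+(A\re_k+\rw_k).
\end{align*}
In each sum the first term is $\F_k$-measurable and the second has zero mean given $\F_k$, so cross terms vanish in expectation. The second terms are the same in both rows. Hence, for symmetric $N$, the difference $\delta_k(N):=\E\|\rx_k\|_N^2-\E\|\rx_k^o\|_N^2$ satisfies
\begin{align*}
\delta_k(N)&=\E\|\hx_k\|_N^2-\trace\{H_kN\},\\
\delta_{k+1}(N)&=\E\|A\hx_k+B\ru_k\|_N^2-\trace\{H_kA'NA\}.
\end{align*}
Take any symmetric $N_1,\ldots,N_\kappa$ and $N_{\kappa+1}=O$. Since $\delta_1=0$, telescoping gives
\[
\sum_k\delta_{k+1}(\bar Q)=\sum_k\left[\delta_{k+1}(\bar Q+N_{k+1})-\delta_k(N_k)\right].
\]
Substituting the two expressions above, we obtain
\begin{multline}\label{eq:identity}
J(\bar Q,\bar R)=\sum_k\trace\{\bar Q\Sigma_{k+1}^o\}+\sum_k\E\{q_k(\hx_k,\ru_k)\}\\
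+\sum_k\trace\{H_k[N_k-A'(\bar Q+N_{k+1})A]\},
\end{multline}
where
\[
q_k(x,u):=\|Ax+Bu\|_{\bar Q+N_{k+1}}^2+\|u\|_{\bar R}^2-\|x\|_{N_k}^2 .
\]

{\em The receiver.} Take $(\bar Q,\bar R,N_k)=(Q^\omega,R^\omega,P_k)$. Completing the square gives $q_k(x,u)=\|u+K_kx\|_{\Delta_k}^2$. Only the second sum in \eqref{eq:identity} depends on the policy. It is nonnegative, and it vanishes exactly when $\ru_k=-K_k\hx_k$ for all $k$. By \eqref{eq:hx}, these equations determine $\ru_1,\ru_2,\ldots$ in turn. They are realized by a linear policy, because $\hx_k^o$ is linear in $\rs_{1:k}^o$ by (F1), and $\rs_{1:k}^o$ is linear in $(\rs_{1:k},\ru_{1:k-1})$.

{\em The sensor.} Take $(\bar Q,\bar R,N_k)=(Q,R_S^\omega,M_k)$. The definition of $M_k$ says that $q_k(x,-K_kx)=0$. Under a best response, \eqref{eq:identity} is therefore $J_S^\omega=f^\omega(H_{1:\kappa})$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

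Let $\hz:=\E\{\rz|\rt\}$. By (F1), $\rz-\hz\sim\Gauss(0,S_+-S_-)$ is independent of $\rt$. The claim depends only on the joint law of $(\rt,\rz,\rn)$, so we may assume that
\[
\rz=\hz+\ra+\rb,
\]
where $\ra\sim\Gauss(0,S-S_-)$, $\rb\sim\Gauss(0,S_+-S)$, and $\rt$ are mutually independent.

Regress $\ra$ on $\ra+\rb$. By (F1), the coefficient is $G$ and the residual
\[
\rn:=\ra-G'(\ra+\rb)
\]
is independent of $\ra+\rb$. As $\rt$ is independent of $(\ra,\rb)$, the residual is independent of $(\rt,\rz)$. It is Gaussian with covariance $\E\{\rn\rn'\}=\E\{\rn\ra'\}=\Theta$, so it can serve as the noise.

The signal is then $G'\rz+\rn=G'\hz+\ra$. Since $\hz$ is a function of $\rt$, (F2) gives
\[
\E\{\rz\,|\,\rt,\,G'\rz+\rn\}=\E\{\rz\,|\,\rt,\ra\}=\hz+\ra,
\]
which has covariance $S_-+(S-S_-)=S$.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:attain}}\label{app:attain}

Taking a conditional expectation cannot increase the covariance. Conditioning $\rx_k^o$ first on $\F_k$ and then on $\F_{k-1}$, we get $\Sigma_k^o\succeq H_k\succeq AH_{k-1}A'$ from \eqref{eq:two}.

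Conversely, let $S\in\Psi$ and suppose that the first $k-1$ stages of \eqref{eq:rule} give $H_{k-1}=S_{k-1}$, as is true for $k=1$. Apply Lemma \ref{lem:split} to $\rt=\rs_{1:k-1}^o$ and $\rz=\rx_k^o$ with target $S_k$. By \eqref{eq:two}, $S_-=AS_{k-1}A'$ and $S_+=\Sigma_k^o$. Thus \eqref{eq:psi} is the hypothesis of the lemma, and \eqref{eq:GT} is \eqref{eq:gain}. Since $\rs_k^o=G_k'\rx_k^o+\rn_k$, its conclusion is $H_k=S_k$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $g:=\max_{\omega\in\Omega^o}f^\omega$. By Lemma \ref{lem:cost}, best responses exist, and any choice of them gives $U_S=g(H_{1:\kappa})$. By Proposition \ref{prop:attain}, $H_{1:\kappa}$ ranges over exactly $\Psi$. This set contains zero and is compact, since it is closed and $\Sigma_k^o\succeq S_k\succeq O$ on it. Hence the continuous function $g$ has a minimum on $\Psi$. That minimum is the value, and the rule \eqref{eq:rule} built from any minimizer attains it.

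The feasible set of \eqref{eq:mu} is the compact set $\{S\in\Psi:f^\omega(S)=g(S)\}$. These finitely many sets cover $\Psi$. Therefore $\min_\Psi g=\min_\omega\mu_\omega=g(S^*)$.\hfill$\blacksquare$

\section{Proofs of Corollaries \ref{cor:noisy} and \ref{cor:lift}}\label{app:noisy}

{\em Corollary \ref{cor:noisy}.} The noises $\rn_{1:k}$ are independent of $(\rx_k^o,\ry_{1:k}^o)$, so $\rz_k=\E\{\rx_k^o|\ry_{1:k}^o,\rn_{1:k}\}$. For $j\leq k$ we have $\F_j\subseteq\sigma(\ry_{1:k}^o,\rn_{1:k})$, and hence
\[
\E\{\rz_k|\F_j\}=\E\{\rx_k^o|\F_j\}.
\]
Thus \eqref{eq:two} holds with $\rz_k$ in place of $\rx_k^o$. Moreover, the modified rule has $\rs_k^o=G_k'\rz_k+\rn_k$. Appendices \ref{app:attain} and \ref{app:main} now apply word for word with $(\rz_k,\Sigma_k^z)$ in place of $(\rx_k^o,\Sigma_k^o)$.\hfill$\blacksquare$

{\em Corollary \ref{cor:lift}.} Given $S\in\Psi^z$, take a rule that attains it and set $Y_k:=\cov\{\E\{\ry_{1:k}^o|\F_k\}\}$. Then $\pi(Y)_k=\cov\{\E\{\rz_k|\F_k\}\}=S_k$. For $k>1$, conditioning first on $(\ry_{1:k-1}^o,\rn_{1:k-1})$ gives
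\[
\E\{\ry_{1:k}^o|\F_{k-1}\}=A_k\E\{\ry_{1:k-1}^o|\F_{k-1}\}.
\]
The first paragraph of Appendix \ref{app:attain}, applied to $\ry_{1:k}^o$, then shows that $Y\in\bar\Psi$.

Conversely, let $Y\in\bar\Psi$. For $k>1$,
\[
D_kA_k\ry_{1:k-1}^o=\E\{\rx_k^o|\ry_{1:k-1}^o\}=AD_{k-1}\ry_{1:k-1}^o .
\]
So $D_kA_k$ and $AD_{k-1}$ agree on the range of $\Sigma_{k-1}^y$. This range contains that of $Y_{k-1}$, because $\Sigma_{k-1}^y\succeq Y_{k-1}\succeq O$. Multiplying the inequalities for $Y_k$ by $D_k$ on the left and $D_k'$ on the right now gives $\Sigma_k^z\succeq\pi(Y)_k\succeq A\,\pi(Y)_{k-1}A'$, with lower bound $O$ for $k=1$. Hence $\pi(Y)\in\Psi^z$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{KG} E. Kamenica and M. Gentzkow, ``Bayesian persuasion,'' {\em American Economic Review}, vol. 101, no. 6, pp. 2590--2615, 2011.

\bibitem{Tamura} W. Tamura, ``Bayesian persuasion with quadratic preferences,'' working paper, 2018.

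\bibitem{ML} O. Massicot and C. Langbort, ``Almost-Bayesian quadratic persuasion,'' {\em IEEE Trans. Automatic Control}, vol. 70, pp. 3876--3888, 2025. Extended version: arXiv:2212.13619.

\bibitem{SAB} M. O. Sayin, E. Akyol, and T. Ba\c{s}ar, ``Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems,'' {\em Automatica}, vol. 107, 2019. arXiv:1609.09448.

\bibitem{SB} M. O. Sayin and T. Ba\c{s}ar, ``Persuasion-based robust sensor design against attackers with unknown control objectives,'' {\em IEEE Trans. Automatic Control}, vol. 66, pp. 4589--4603, 2021. Numbering follows arXiv:1901.10618.

\bibitem{SB2} M. O. Sayin and T. Ba\c{s}ar, ``Deception-as-defense framework for cyber-physical systems,'' arXiv:1902.01364, 2019.

\bibitem{TKPM} T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, ``Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs,'' {\em IEEE Trans. Automatic Control}, vol. 62, no. 4, 2017. Numbering follows arXiv:1411.7632.

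\bibitem{SOC} P. A. Stavrou, J. {\O}stergaard, and C. D. Charalambous, ``Zero-delay rate distortion via filtering for vector-valued Gaussian sources,'' {\em IEEE J. Selected Topics in Signal Processing}, vol. 12, no. 5, 2018. Numbering follows arXiv:1810.00298.

\bibitem{Tanaka} T. Tanaka, ``Zero-delay rate-distortion optimization for partially observable Gauss-Markov processes,'' in {\em Proc. IEEE Conf. Decision and Control}, 2015.

\bibitem{SS} P. A. Stavrou and M. Skoglund, ``Indirect NRDF for partially observable Gauss-Markov processes with MSE distortion: Characterizations and optimal solutions,'' {\em IEEE Trans. Automatic Control}, 2024. arXiv:1912.07640.

\bibitem{CT} T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{KV} P. R. Kumar and P. Varaiya, {\em Stochastic Systems: Estimation, Identification, and Adaptive Control}. Prentice-Hall, 1986.

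\end{thebibliography}

\end{document}
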